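# TIME REGULARITY OF OPTIMAL CONTROLS OF A PARABOLIC EQUATION WITH STATE CONSTRAINTS OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation with a cubic term, a quadratic cost, and a state constraint imposed at each time. The control acts on an arbitrary measurable part of the domain and takes its values in a fixed closed convex set. In dimension two or three, we prove that if a local solution satisfies a linearized Slater condition in $H^2(\Omega)$, then its control has a square integrable time derivative away from the initial and final times. This covers pointwise bounds and integral constraints that depend smoothly on time, as well as fixed convex constraints. No hypothesis is made on the order of the constraint, on its position relative to the control region, or on the contact set, and no second-order condition is used. Two examples show that the exponents in the conclusion and in the hypothesis are optimal. For bounded controls and a smooth initial state, the Slater condition gives local Hölder continuity in time, with values in $L^2$, in every dimension and also under pointwise gradient constraints.

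**Keywords:** Optimal control, parabolic equations, state constraints, constraints of infinite order, regularity of controls, maximal regularity.

**AMS Classification** 49N60, 49K20, 35K58.

## 1. Introduction.

The multiplier of a pure state constraint is a measure, so the optimality system does not obviously prevent the control from jumping. In finite dimension, regularity is usually recovered by differentiating the constraint until the control appears. The number of differentiations is the *order* of the constraint. Lipschitz continuity of the control was obtained for order one by Hager [11] and by Shvartsman and Vinter [15], and for any finite order by Bonnans [4], always under an independence condition on the differentiated constraints.

For parabolic equations, optimality systems with measures are given in Casas [7]. Bonnans and Jaisson [5] carried the differentiation technique over to the heat equation with a cubic term and a localized control. They proved that the control and the multiplier are continuous in time under a bound on the $L^2$ norm of the state, which has order one; see also Aronna, Bonnans and Kröner [1]. Christof and Vexler [8] improved the regularity of costates and multipliers for pointwise constraints and a control on the whole domain. Mixed constraints are studied by Khanh and Kien [12]. The closest earlier conclusion that we know is due to Lasiecka [14], who obtained a continuous control with square integrable time derivative for a class of quadratic problems. We have not been able to compare her hypotheses with ours in detail.

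When the control is localized, many natural constraints have no finite order. If the temperature is bounded at points outside the closure of the control region, the control appears in none of its time derivatives there. A bound over the whole domain combines such points with points of order one.

In this paper we show that time regularity of the control does not depend on the order. For the equation and the cost of [5], every local solution that is qualified in $H^2(\Omega)$ satisfies
$$\int_\delta^{T-\delta}\int_\omega |u_t|^2\,dx\,dt\le C\delta^{-3}$$
(theorem 4.1). In particular, the control is locally $\frac12$-Hölder continuous on $(0,T)$ with values in $L^2(\omega)$. The control region $\omega$ and the closed convex set of control values are arbitrary. To our knowledge, even continuity was not known for pointwise state constraints and a general control region. For bounded controls and a smooth initial state, we obtain Hölder continuity in all dimensions under qualification in $W^{2,q}(\Omega)$, for any $q<\infty$ (theorem 4.2). We do not recover the spatial regularity proved in [5], and the continuity of the multiplier is false in this generality.

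The proof starts from difference quotients in time and the monotonicity of subdifferentials, a classical method (compare Brezis [6]). This bounds the energy $\int|u_t|^2$ between two times by a flux $\langle p_t,y_t\rangle$ at these times, where $p$ is the costate, much as in Saint-Venant estimates [16]. A smooth cutoff does not control this flux, because one factor is only in weak $L^1$ in time and the other is only in $L^2$. The main point is to evaluate the flux at two times, depending on the solution, at which both factors are moderate. It then grows only like the square root of the energy, and can be absorbed.

Section 2 states the problem. Section 3 gives uniform estimates for the optimality systems of penalized problems. The regularity theorems are proved in section 4, and the examples are given in section 5.

## 2. Framework.

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with $C^2$ boundary, and let $\omega\subset\Omega$ have positive measure. Set $Q:=\Omega\times(0,T)$ and $Q_\omega:=\omega\times(0,T)$. Functions on $\omega$ are extended by zero. For $\gamma\in\mathbb R$, the state equation is
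$$y_t-\Delta y+\gamma y^3=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{2.1}$$
Given a nonempty closed convex set $U\subset L^2(\omega)$, the set of controls is
$$\mathcal U:=\{u\in L^2(Q_\omega);\ u(t)\in U\text{ a.e.}\}.$$
The set $U$ may be the whole space, a box, or the span of finitely many actuators.

The norms of $L^s(\Omega)$ and $L^s(Q)$ are $|\cdot|_s$ and $\|\cdot\|_s$. Duality products at a fixed time, including the scalar product of $L^2(\Omega)$, are written $\langle\cdot,\cdot\rangle$, and $s'$ is the conjugate exponent of $s$. Let $A:=-\Delta$, with domain $X_s:=W^{2,s}(\Omega)\cap W^{1,s}_0(\Omega)$ normed by $|Aw|_s$. For an interval $I$, set
$$W_s(I):=L^s(I,X_s)\cap W^{1,s}(I,L^s(\Omega)),\qquad W_s:=W_s(0,T).$$
We work in one of two settings, which fix exponents $q,r$ and a space $Y$.

**(A)** $n\in\{2,3\}$, $q=r=2$, $Y=L^4(\Omega)$, and $y_0\in H^1_0(\Omega)$.

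**(B)** $n$ is arbitrary, $2\le q<\infty$, $q>n/2$, $\max(q,n+2)<r<\infty$, and $Y=C(\bar\Omega)$. The set $U$ is bounded in $L^\infty(\omega)$, and $y_0\in C^2(\bar\Omega)$ vanishes on $\partial\Omega$.

A *state* is a solution of (2.1) in $W_r$. We write $X:=X_q$. In both settings $X\subset C(\bar\Omega)$.

Let $Z$ be a separable Banach space, $K\subset Z$ a closed convex set, and $L:X\to Z$ a bounded linear mapping. Let $\Phi:[0,T]\times Y\to Z$ be of class $C^1$, with a derivative that is Lipschitz on bounded sets. The state constraint is
$$G(t,y(t))\in K\ \text{ for a.a. }t,\qquad\text{where } G(t,w):=Lw+\Phi(t,w). \tag{2.2}$$
For $N>0$ and $y_d\in L^2(Q)$, the problem is
$$\operatorname*{Min}_{(u,y)\in\mathcal U\times W_r}\ J(u,y):=\tfrac12\|y-y_d\|_2^2+\tfrac N2\|u\|_2^2\quad\text{subject to (2.1)-(2.2)}. \tag{P}$$

A feasible pair $(\bar u,\bar y)$ is a *local solution* if it is optimal among the feasible pairs for which $\|u-\bar u\|_2$ is small. It is *qualified* if the linearized Slater condition holds: there exist $\hat u\in\mathcal U$ and $\rho>0$ such that
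$$G(t,\bar y(t))+G_y(t,\bar y(t))\hat z(t)+\rho B_Z\subset K\quad\text{for a.a. }t. \tag{2.3}$$
Here $B_Z$ is the unit ball of $Z$, and $\hat z$ solves $\hat z_t+A\hat z+3\gamma\bar y^2\hat z=\hat u-\bar u$ with $\hat z(0)=0$. If $\gamma=0$ and $G$ is affine in $y$, this only means that some control is strictly feasible.

EXAMPLE 2.1. Setting (A) contains the following constraints, and any finite combination of them.

(i) The constraint $\frac12|y(t)|_2^2\le C$ of [5], and more generally finitely many integral constraints, convex or not, that are smooth on $[0,T]\times L^4(\Omega)$. Here $L=0$. The qualification condition of [5] implies (2.3).

(ii) The bounds $\psi_1\le y\le\psi_2$ on $D\times(0,T)$, where $D\subset\bar\Omega$ is any compact set and $\psi_i\in C^2([0,T],C(D))$. Take $Z=C(D)^2$, $G(t,w)=(\psi_1(t)-w,\,w-\psi_2(t))$, and let $K$ be the nonpositive cone.

(iii) The constraint $y(t)\in K$, for any closed convex $K\subset X$. Take $Z=X$, $L=\mathrm{Id}$ and $\Phi=0$.

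Setting (B) also contains smooth pointwise constraints $\phi(x,t,y(x,t))\le0$ and, if $q>n$, the bound $|\nabla y(x,t)|\le1$.

We use the following embeddings, see e.g. [13, Chapter II]. In setting (A), $W_2\subset C([0,T],H^1_0(\Omega))$ and
$$|w|_\infty^2\le C|\nabla w|_2|w|_X,\qquad |w|_\infty\le C|w|_2^{1/4}|w|_X^{3/4}, \tag{2.4}$$
so that $W_2\subset L^4(0,T,L^\infty(\Omega))$. In setting (B), $W_r\subset C([0,T],C^1(\bar\Omega))$, and for each $\theta<1$ we have $W_s\subset C^\theta([0,T],C(\bar\Omega))$ when $s$ is large. In both settings, $W_r$ is compactly embedded in $C([0,T],Y)$.

Set $S\varphi(t):=\int_0^te^{-(t-\tau)A}\varphi(\tau)\,d\tau$. For $\varphi:[0,T]\to L^q(\Omega)$, let $\|\varphi\|_{BV}$ be the sum of its supremum norm and its total variation.

LEMMA 2.2. (i) *In setting (A), let $V\in L^\infty(0,T,L^3(\Omega))$ and $s=2$. In setting (B), let $V\in L^\infty(Q)$ and $2\le s<\infty$. Then the equation $w_t+Aw+Vw=\varphi$, $w(0)=0$, has a unique solution in $W_s$, and $\|w\|_{W_s}\le C\|\varphi\|_s$. The constant depends on $V$ only through a bound on its norm.*

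(ii) *For $1<s<\infty$, $\varphi\in L^s(Q)$ and $\lambda>0$,*
$$\operatorname{meas}\{t;\ |(S\varphi)_t(t)|_s>\lambda\}\le C\lambda^{-1}\|\varphi\|_{L^1(0,T,L^s(\Omega))}.$$

(iii) *The norm $\|S\varphi\|_{L^\infty(0,T,X)}$ is at most $C\|\varphi\|_{BV}$, and at most $C\|\varphi\|_{L^4(0,T,W^{1,q}_0(\Omega))}$.*

(iv) *We have $\|y_1y_2w\|_{BV}\le C\|y_1\|_{W_r}\|y_2\|_{W_r}\|w\|_{W_q}$.*

*Proof.* (i) See the proof of [5, Lemma 2.1] for (A), and [13, Chapter IV] for (B).

(ii) By maximal regularity [9], the convolution with the kernel $Ae^{-tA}\mathbf 1_{t>0}$ is bounded on $L^s(\mathbb R,L^s(\Omega))$. The derivative of this kernel has norm $O(t^{-2})$. The vector-valued Calderón–Zygmund theorem [3] says that such a convolution is of weak type $(1,1)$. It remains to write $(S\varphi)_t=\varphi-AS\varphi$.

(iii) The first bound follows from
$$AS\varphi(t)=\varphi(t^-)-e^{-tA}\varphi(0^+)-\int_{(0,t)}e^{-(t-\tau)A}d\varphi(\tau).$$
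The second follows from Hölder's inequality and the estimate $|Ae^{-tA}w|_q\le Ct^{-1/2}|\nabla w|_q$ for $w\in W^{1,q}_0(\Omega)$. The latter is dual to the usual gradient estimate for the semigroup.

(iv) It suffices to bound the product in $W^{1,1}(0,T,L^q(\Omega))$. In Leibniz's formula, the differentiated factor belongs to $L^2(0,T,L^q(\Omega))$. By the above embeddings, the product of the two other factors belongs to $L^2(0,T,L^\infty(\Omega))$. $\square$

## 3. First-order analysis.

In this section $(\bar u,\bar y)$ is a qualified local solution, in either setting. The function $L\bar y$ is not yet known to be continuous in time, so we work with penalized problems, localized as in Barbu [2].

### 3.1. The penalized optimality system.

By lemma 2.2(i), a control has at most one state $y_u$. By the implicit function theorem, $u\mapsto y_u$ is of class $C^1$ from a neighbourhood of $\bar u$ in $L^r(Q_\omega)$ into $W_r$. The $L^2$ and $L^r$ topologies coincide on $\mathcal U$. Hence we can fix $\rho_0>0$ such that the controls in
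$$\mathcal U_0:=\{u\in\mathcal U;\ \|u-\bar u\|_2\le\rho_0\}$$
have states that are bounded in $W_r$, and $\bar u$ is optimal among the feasible elements of $\mathcal U_0$. Weak convergence in $\mathcal U_0$ implies that the states converge weakly in $W_r$ and strongly in $C([0,T],Y)$.

Let $d_K$ be the distance to $K$. For $k\in\mathbb N$, consider the problem
$$\operatorname*{Min}_{u\in\mathcal U_0}\ J(u,y_u)+\tfrac12\|y_u-\bar y\|_2^2+k\int_0^Td_K(G(t,y_u(t)))\,dt. \tag{$P_k$}$$

LEMMA 3.1. *Problem $(P_k)$ has a solution $u_k$, with state $y_k$, and $(u_k,y_k)\to(\bar u,\bar y)$ in $L^r(Q_\omega)\times W_r$.*

*Proof.* The functional $\zeta\mapsto\int d_K(\zeta(t))dt$ is convex and Lipschitz on $L^1(0,T,Z)$. So the cost is weakly lower semicontinuous on $\mathcal U_0$, and $u_k$ exists. The value of $(P_k)$ is at most $J(\bar u,\bar y)$. Hence any weak limit point $u$ of $u_k$ is feasible and satisfies
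$$J(u,y_u)+\tfrac12\|y_u-\bar y\|_2^2\le J(\bar u,\bar y).$$
This forces $y_u=\bar y$, and so $u=\bar u$. The bound on the value also gives $\limsup\|u_k\|_2\le\|\bar u\|_2$, so the convergence is strong. $\square$

From now on $k$ is large, so that $\|u_k-\bar u\|_2<\rho_0$. Set $f_k:=2y_k-y_d-\bar y$ and $G'_k(t):=G_y(t,y_k(t))$. Let $S_k\varphi$ be the solution in lemma 2.2(i) for $V=3\gamma y_k^2$.

The penalty is a convex Lipschitz function of $G(\cdot,y_u)$. Therefore $u_k$ also minimizes over $\mathcal U$ the convex function obtained by linearizing $G(\cdot,y_u)$ and the smooth part of the cost at $u_k$. The sum and chain rules of convex analysis give a weak-$*$ measurable function $\mu_k:(0,T)\to Z^*$ such that
$$\mu_k(t)\in k\,\partial d_K(G(t,y_k(t)))\quad\text{a.e.}, \tag{3.1}$$
and $\int_0^T\langle Nu_k+p_k,u-u_k\rangle dt\ge0$ for all $u\in\mathcal U$. Here the costate $p_k\in L^{q'}(Q)$ is defined by
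$$\int_0^T\langle p_k,\varphi\rangle dt=\int_0^T\big(\langle f_k,S_k\varphi\rangle+\langle\mu_k,G'_kS_k\varphi\rangle\big)dt\quad\text{for all }\varphi\in L^q(Q). \tag{3.2}$$
Since $U$ is separable in $L^q(\omega)$, we have for a.a. $t$
$$\langle Nu_k(t)+p_k(t),w-u_k(t)\rangle\ge0\quad\text{for all }w\in U. \tag{3.3}$$
By transposition, $A$ extends to an isometry of $L^{q'}(\Omega)$ onto $X^*$. Relation (3.2) means that $p_k\in W^{1,q'}(0,T,X^*)$ and
$$-(p_k)_t+Ap_k=\xi_k:=f_k+(G'_k)^*\mu_k-3\gamma y_k^2p_k,\qquad p_k(T)=0. \tag{3.4}$$

### 3.2. Uniform estimates.

For $h>0$ and a function $\varphi$ of time, set
$$\varphi_+(t):=\varphi(t+h),\qquad D_h\varphi:=\frac{\varphi_+-\varphi}{h},\qquad M_h\varphi(t):=\frac1h\int_t^{t+h}\varphi(\tau)d\tau.$$
Thus $(M_h\varphi)_t=D_h\varphi$. The constants below depend neither on $k$ nor on $h$.

LEMMA 3.2. *For large $k$ we have*
$$\int_0^T|\mu_k(t)|_{Z^*}dt\le C, \tag{3.5}$$
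$$\Big|\int_0^T\langle p_k,\varphi\rangle dt\Big|\le C\|\varphi\|_{BV}, \tag{3.6}$$
$$\operatorname{meas}\{t\in(0,T-h);\ |D_hp_k(t)|_{X^*}>\lambda\}\le C/\lambda\quad\text{for all }\lambda>0. \tag{3.7}$$

*Proof.* a) By lemma 3.1, $z_k:=S_k(\hat u-u_k)$ converges to $\hat z$ in $W_r$. In the equation for $y_k+z_k$ the control $u_k$ cancels, and so
$$(y_k+z_k)-(\bar y+\hat z)=-\gamma S\big(y_k^3+3y_k^2z_k-\bar y^3-3\bar y^2\hat z\big).$$
By lemma 2.2(iii)-(iv), this tends to zero in $L^\infty(0,T,X)$. Moreover $y_k$ and $z_k$ converge in $C([0,T],Y)$, and
$$G(t,y_k)+G'_kz_k=L(y_k+z_k)+\Phi(t,y_k)+\Phi_y(t,y_k)z_k.$$
So (2.3) gives $G(t,y_k)+G'_kz_k+\frac\rho2B_Z\subset K$ a.e., for large $k$.

By (3.1), $\langle\mu_k,\zeta-G(t,y_k)\rangle\le0$ for all $\zeta\in K$. Hence $\frac\rho2|\mu_k|_{Z^*}\le-\langle\mu_k,G'_kz_k\rangle$. Integrating, and using (3.2)-(3.3) with the control $\hat u$, we obtain
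$$\frac\rho2\int_0^T|\mu_k|_{Z^*}dt\le\int_0^T\big(N\langle u_k,\hat u-u_k\rangle+\langle f_k,z_k\rangle\big)dt\le C.$$

b) We have $S_k\varphi=S\varphi-3\gamma S(y_k^2S_k\varphi)$. By lemma 2.2, the last term is bounded in $L^\infty(0,T,X)$ by $C\|\varphi\|_q$. With (3.2) and (3.5), this gives
$$\Big|\int_0^T\langle p_k,\varphi\rangle dt\Big|\le C\big(\|S\varphi\|_{L^\infty(0,T,X)}+\|\varphi\|_q\big). \tag{3.8}$$
Now (3.6) follows from lemma 2.2(iii).

c) Let $w$ range over the unit ball of $L^\infty(0,T,X)$. Then $y_k^2w$ is bounded in $L^q(Q)\cap L^4(0,T,W^{1,q}_0(\Omega))$. This is clear in setting (B). In setting (A) it follows from
$$|\nabla(y_k^2w)|_2\le2|y_k|_\infty|\nabla y_k|_2|w|_\infty+|y_k|_6^2|\nabla w|_6.$$
Taking $\varphi=y_k^2w$ in (3.8) and using lemma 2.2(iii), we see that $y_k^2p_k$ is bounded in $L^1(0,T,X^*)$. So is $\xi_k$, by (3.5).

Extend $p_k$ and $\xi_k$ by zero for $t>T$. The function $A^{-1}M_hp_k\in W_{q'}$ vanishes at $T$ and solves the backward heat equation with r.h.s. $A^{-1}M_h\xi_k$. This r.h.s. is bounded in $L^1(0,T,L^{q'}(\Omega))$. The time derivative of $A^{-1}M_hp_k$ is $A^{-1}D_hp_k$, so (3.7) follows from lemma 2.2(ii). $\square$

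## 4. Regularity in time.

### 4.1. Main results.

THEOREM 4.1. *In setting (A), let $(\bar u,\bar y)$ be a qualified local solution of (P). Then $\bar u\in H^1_{\rm loc}(0,T,L^2(\omega))$, and there exists $C$ such that*
$$\int_\delta^{T-\delta}|\bar u_t(t)|_2^2\,dt\le C\delta^{-3}\quad\text{for }0<\delta\le T/4. \tag{4.1}$$
*In addition, $\bar y\in H^1_{\rm loc}(0,T,H^2(\Omega))\cap H^2_{\rm loc}(0,T,L^2(\Omega))$. In particular, $(\bar u,\bar y)$ is locally $\frac12$-Hölder continuous on $(0,T)$ with values in $L^2(\omega)\times H^2(\Omega)$.*

THEOREM 4.2. *In setting (B), let $(\bar u,\bar y)$ be a qualified local solution of (P). Then $\bar u\in H^s_{\rm loc}(0,T,L^2(\omega))$ for all $s<q'/2$. In particular, $\bar u$ is locally Hölder continuous on $(0,T)$ with values in $L^2(\omega)$, with any exponent less than $1/(2q-2)$.*

The proofs rely on two lemmas. We drop the index $k$ from $u_k,y_k,p_k,\mu_k,f_k,G'_k$, and we set on $(0,T-h)$
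$$v:=D_hu,\qquad z:=D_hy,\qquad \pi:=D_hp.$$
Then
$$z_t+Az+\gamma(y_+^2+y_+y+y^2)z=v,\qquad \|z\|_{L^q(\Omega\times(0,T-h))}\le\|y_t\|_q\le C. \tag{4.2}$$

### 4.2. The flux inequality.

Set $\beta(t):=\langle\mu(t),\Phi_t(t,y(t))\rangle$. By (3.5), $\beta$ is bounded in $L^1(0,T)$. Define the *flux*
$$m:=\langle\pi+M_hf,z\rangle-M_h\beta.$$

LEMMA 4.3. *The flux is a.e. equal to an absolutely continuous function, and*
$$\begin{aligned}\dot m+N|v|_2^2\le{}&\langle M_hf,z_t\rangle+C(|\mu|_{Z^*}+|\mu_+|_{Z^*})(1+|z|_Y^2)\\&+\gamma\langle p_+,(2y_++y)z^2\rangle+\gamma\langle p,(y_++2y)z^2\rangle.\end{aligned} \tag{4.3}$$

*Proof.* On $(0,T-h)$ we have $z\in W_q$ and $\pi\in L^{q'}(L^{q'}(\Omega))\cap W^{1,q'}(X^*)$. Mollification in time therefore justifies the product rule for $\langle\pi,z\rangle$. When we insert (3.4) and (4.2), the terms containing $A$ or $D_hf$ cancel, and there remains
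$$\begin{aligned}\dot m={}&\langle\pi,v\rangle+\langle M_hf,z_t\rangle-\big[\langle D_h((G')^*\mu),z\rangle+D_h\beta\big]\\&+\gamma\big[3\langle D_h(y^2p),z\rangle-\langle\pi,(y_+^2+y_+y+y^2)z\rangle\big].\end{aligned}$$
Adding (3.3) at time $t$ with $w=u(t+h)$, and at time $t+h$ with $w=u(t)$, we get $\langle\pi,v\rangle\le-N|v|_2^2$.

For the first bracket, set $\zeta(t):=G(t,y(t))$. Taylor expansions of $\Phi$ at $(t,y(t))$ and at $(t+h,y(t+h))$ give
$$\zeta_+-\zeta=h(G'z+\Phi_t)+R_0=h(G'_+z+(\Phi_t)_+)+R_1,$$
with $|R_i|_Z\le Ch^2(1+|z|_Y^2)$. The linear part $L$ does not contribute to these remainders. Since $\partial d_K$ is monotone, $\langle\mu_+-\mu,\zeta_+-\zeta\rangle\ge0$. Using the first expansion against $\mu$ and the second against $\mu_+$, we obtain
$$\langle D_h((G')^*\mu),z\rangle+D_h\beta\ge-C(|\mu|_{Z^*}+|\mu_+|_{Z^*})(1+|z|_Y^2).$$

The second bracket gives the last two terms of (4.3), because
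$$3y_+^2-(y_+^2+y_+y+y^2)=hz(2y_++y),\qquad (y_+^2+y_+y+y^2)-3y^2=hz(y_++2y).\qquad\square$$

Let $0<h<\delta\le T/8$. For $a\in[\delta,2\delta]$, set
$$I_a:=(a,T-a),\qquad E(a):=\int_{I_a}|v|_2^2\,dt<\infty.$$
Given $\delta\le a<b\le2\delta$, we write
$$d:=b-a,\qquad I:=I_{(a+b)/2},\qquad \Lambda:=\|z\|_{W_q(I)}.$$
The length of $I$ is at least $T/2$, so the embedding constants on $I$ are uniform. Finally, set
$$R:=\int_I\Big[\big(1+|y_t|_q+|(y_t)_+|_q\big)|z|_\infty^2+\big(|y|_\infty+|y_+|_\infty\big)|z|_\infty|z_t|_q\Big]dt.$$

LEMMA 4.4. *With a constant independent of $k,h,\delta,a,b$, we have*
$$\Lambda\le C\big(\|v\|_{L^q(\omega\times I_a)}+d^{-1}\big), \tag{4.4}$$
$$E(b)\le C\Big(d^{-3/2}(1+\Lambda)+\sup_I|z|_Y^2+R\Big). \tag{4.5}$$

*Proof.* a) Multiply $z$ by the piecewise affine function of time that equals $0$ before $a$ and $1$ after $(a+b)/2$. Lemma 2.2(i), applied up to time $T-a$, and (4.2) give (4.4).

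b) *Choice of two times.* Set $e:=|\pi|_{X^*}+|M_hf|_2+|M_h\beta|$, so that $|m|\le Ce\,(1+|z|_X)$ a.e. By (3.7) and Chebyshev's inequality, there exists $C_1$ such that
$$\operatorname{meas}\{t\in I;\ e(t)>C_1/d\}\le\frac d8,\qquad \operatorname{meas}\{t\in I;\ |z(t)|_X>(8/d)^{1/q}\Lambda\}\le\frac d8.$$
The set $I\setminus I_b$ consists of two intervals of length $d/2$. So we can choose $t_1$ in the first and $t_2$ in the second, outside these two sets and outside the null set on which $m$ differs from its continuous representative. Since $q\ge2$,
$$|m(t_1)|+|m(t_2)|\le Cd^{-3/2}(1+\Lambda).$$

c) Integrate (4.3) over $(t_1,t_2)$, which contains $I_b$. The first term on the right contributes at most $C\Lambda$. By (3.5), the second contributes at most $C(1+\sup_I|z|_Y^2)$.

For the last term, apply (3.6) to $\varphi=\mathbf 1_{(t_1,t_2)}(y_++2y)z^2$. Since $|y(t)|_q$ is bounded, Leibniz's formula gives
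$$\|\varphi\|_{BV}\le C\|(y_++2y)z^2\|_{W^{1,1}(I,L^q(\Omega))}\le CR.$$
The term containing $p_+$ is estimated in the same way after a translation by $h$, which is possible because $t_2+h<T$. $\square$

### 4.3. Proofs of the theorems.

In both settings we will find $\Theta$, independent of $k,\delta,a,b$, such that
$$E(b)\le\tfrac1{16}E(a)+\Theta(b-a)^{-3}\quad\text{whenever }\delta\le a<b\le2\delta. \tag{4.6}$$
We then iterate (4.6) along the sequence $\delta(1+2^{-j})$, as in Giaquinta and Giusti [10]. Since $E(\delta)$ is finite, this gives
$$E(2\delta)\le\Theta\delta^{-3}\sum_{j\ge0}16^{-j}8^{j+1}=16\,\Theta\delta^{-3}. \tag{4.7}$$

*Proof of theorem 4.1.* By (4.2) and the embeddings of $W_2(I)$, we have $\sup_I|z|_2^2\le C(1+\Lambda)$ and $\sup_I|z|_6\le C\Lambda$. Since $|z|_4\le|z|_2^{1/4}|z|_6^{3/4}$, it follows that
$$\sup_I|z|_Y^2\le C(1+\Lambda)^{7/4}.$$
From (2.4) and (4.2) we also get
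$$\|z\|_{L^4(I,L^\infty(\Omega))}\le C\Lambda,\qquad\|z\|_{L^2(I,L^\infty(\Omega))}\le C\Lambda^{3/4}.$$

By lemma 3.1, the functions $|(y_k)_t|_2$ converge in $L^2(0,T)$, and the functions $|y_k|_\infty$ converge in $L^4(0,T)$. So for each $\varepsilon>0$ there exists $M_\varepsilon\ge1$ such that, for all $k$,
$$\big\|\max(|(y_k)_t|_2-M_\varepsilon,0)\big\|_{L^2(0,T)}+\big\|\max(|y_k|_\infty-M_\varepsilon,0)\big\|_{L^4(0,T)}\le\varepsilon.$$
Splitting the weights in $R$ at the level $M_\varepsilon$ and using Hölder's inequality, we obtain
$$R\le C\varepsilon\Lambda^2+CM_\varepsilon(\Lambda^{3/2}+\Lambda^{7/4}).$$
By lemma 4.4 and Young's inequality,
$$E(b)\le C\varepsilon\Lambda^2+C_\varepsilon d^{-3}\le C'\varepsilon E(a)+C'_\varepsilon d^{-3},$$
where $C'$ does not depend on $\varepsilon$. For small $\varepsilon$ this is (4.6), with $\Theta$ independent of $h$.

Letting $k\to\infty$ and then $h\to0$ in (4.7), we obtain (4.1). The proof of (4.4) applies to $(\bar u,\bar y)$ as well. It now bounds $D_h\bar y$ in $W_2$ over any compact subinterval of $(0,T)$, uniformly in $h$. This gives the regularity of $\bar y$. $\square$

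*Proof of theorem 4.2.* The functions $u_k-\gamma y_k^3$ are bounded in $L^\infty(Q)$, so $y_k$ is bounded in every $W_s$ with $s<\infty$. Hence $|z(t)|_\infty\le C_\varepsilon h^{-\varepsilon}$ for each $\varepsilon>0$, and
$$\sup_I|z|_Y^2+R\le C_\varepsilon h^{-2\varepsilon}(1+\Lambda).$$
Since $|v|\le C/h$ pointwise, (4.4) gives $\Lambda\le C\big(h^{-(q-2)/q}E(a)^{1/q}+d^{-1}\big)$. Insert these bounds in (4.5), and use Young's inequality with exponents $q$ and $q'\le2$. We obtain (4.6) with
$$\Theta=C_\varepsilon h^{-4\varepsilon-(q-2)/(q-1)}.$$
We have $2-(q-2)/(q-1)=q'$. Letting $k\to\infty$ in (4.7), we therefore get
$$\int_{I_{2\delta}}|\bar u(t+h)-\bar u(t)|_2^2\,dt\le C_\varepsilon\delta^{-3}h^{q'-4\varepsilon}\quad\text{for }0<h<\delta.$$
Thus $\bar u\in H^s_{\rm loc}(0,T,L^2(\omega))$ for $s<q'/2$. Since $q'/2-1/2=1/(2q-2)>0$, the Sobolev embedding in time completes the proof. $\square$

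Under a pointwise bound, theorem 4.1 also shows that the multiplier is regular in time inside the control region.

COROLLARY 4.5. *Under the hypotheses of theorem 4.1, let $\omega$ be open, let $U=L^2(\omega)$, and let the state constraint be a pointwise upper bound. Let $\nu\ge0$ be a Radon measure and $p$ a costate satisfying the usual relations*
$$-p_t-\Delta p+3\gamma\bar y^2p=\bar y-y_d+\nu,\qquad N\bar u+p=0\qquad\text{in }\mathcal D'(Q_\omega).$$
*Then, for each compact set $D\subset\omega$, the time marginal $\nu(D\times\cdot)$ has a density in $L^2_{\rm loc}(0,T)$.*

*Proof.* Take $\vartheta\in C_c^\infty(\omega)$ with $\vartheta\ge\mathbf 1_D$. The time marginal of $\vartheta\nu$ dominates $\nu(D\times\cdot)$, and it equals
$$N\langle\bar u_t,\vartheta\rangle+N\langle\bar u,\Delta\vartheta-3\gamma\bar y^2\vartheta\rangle-\langle\bar y-y_d,\vartheta\rangle\in L^2_{\rm loc}(0,T).\qquad\square$$

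## 5. Sharpness.

In this section $n\in\{2,3\}$ and $\gamma=0$. We construct a feasible pair $(\bar u,\bar y)$ and take $y_d:=\bar y$. This pair is the unique solution of (P) as soon as
$$\int_0^T\langle\bar u,u-\bar u\rangle dt\ge0\quad\text{for every feasible control }u. \tag{5.1}$$

### 5.1. Sharpness of the conclusion.

PROPOSITION 5.1. *Let $\omega$ be a ball with closure in $\Omega$, let $U=L^2(\omega)$, and let $\tau\in(0,T)$. There exist $y_0$, $y_d$, a weight $\vartheta\in C(\bar\Omega)$ and a quadratic polynomial $\psi$ with the following property. Under the constraint $\langle\vartheta,y(t)\rangle\le\psi(t)$, the solution of (P) is qualified, and for some $c>0$ and all small $h>0$,*
$$|\bar u(\tau-h)-\bar u(\tau)|_2\ge c\,h^{1/2}/|\log h|.$$
*Hence, near $\tau$, the $L^2(\omega)$-valued function $\bar u$ belongs to none of the spaces $C^{1/2+\varepsilon}$, $H^{1+\varepsilon}$, $W^{1,2+\varepsilon}$ with $\varepsilon>0$.*

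*Proof.* Let $\ell(x):=\operatorname{dist}(x,\omega)$. Choose a nonnegative $\vartheta\in C(\bar\Omega)\cap H^1_0(\Omega)$ that vanishes on $\omega$ and equals $\ell^{1/2}/|\log\ell|$ where $\ell>0$ is small. This is possible because $1/(\ell\log^2\ell)$ is integrable near $0$. Set
$$\bar u(t):=-\mathbf 1_\omega e^{-(\tau-t)A}\vartheta\ \text{ for }t\le\tau,\qquad\bar u(t):=0\ \text{ for }t\ge\tau.$$
The two definitions agree at $\tau$, so $\bar u\in H^1(0,T,L^2(\omega))$.

Take $y_0:=A^{-1}\bar u(0)$. Then $\bar y_t=S\bar u_t\in C([0,T],H^1_0(\Omega))$. The function $o(t):=\langle\vartheta,\bar y(t)\rangle$ satisfies $\dot o=-\langle\nabla\vartheta,\nabla\bar y\rangle$, so it is of class $C^2$. Hence there is a quadratic polynomial $\psi$ with $\psi(\tau)=o(\tau)$ and $\psi>o$ elsewhere on $[0,T]$.

For any feasible $(u,y)$ we have
$$0\ge\langle\vartheta,y(\tau)-\bar y(\tau)\rangle=-\int_0^T\langle\bar u,u-\bar u\rangle dt,$$
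which is (5.1). Since the heat kernel is positive, the control $\bar u-\mathbf 1_\omega$ is strictly feasible.

For small $h$, the Dirichlet heat kernel at time $h$ is at least $ch^{-n/2}$ between points near $\partial\omega$ at distance at most $4\sqrt h$. Therefore $e^{-hA}\vartheta\ge ch^{1/4}/|\log h|$ at the points of $\omega$ within distance $\sqrt h$ of $\partial\omega$. These points form a set of measure at least $c\sqrt h$, and the estimate follows. $\square$

REMARK 5.2. (i) The multiplier in this example is $N$ times the Dirac mass at $\tau$. So the continuity of the multiplier proved in [5] does depend on the order of the constraint.

(ii) The final time cannot be included in theorem 4.1. Take $\omega=\Omega$, $y_0=0$, $\vartheta\in L^2(\Omega)\setminus H^1_0(\Omega)$ and $\bar u(t)=-e^{-(T-t)A}\vartheta$. An eigenfunction expansion gives $|\dot o|\le|\vartheta|_2^2$. With $\psi(t)=o(T)+2|\vartheta|_2^2(T-t)$, the control $\bar u$ is optimal and $\bar u-\vartheta$ is strictly feasible. However, $\bar u\notin H^1(0,T,L^2(\Omega))$.

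### 5.2. Sharpness of the qualification condition.

For the constraint $y(t)\in K$ of example 2.1(iii), condition (2.3) asks for a trajectory $\hat y$ such that $\hat y(t)+w\in K$ whenever $|Aw|_2\le\rho$. We show that $A$ cannot be replaced by any higher power.

THEOREM 5.3. *Let $\omega=\Omega$ and $0<\sigma<1$. There exist $y_0\in X_2$, $y_d\in W_2$, a closed subspace $U$ of $L^2(\Omega)$ and a closed convex set $K\subset X_2$ such that:*

(i) *for some $\hat u\in\mathcal U$ with state $\hat y$, and some $\rho>0$, we have $\hat y(t)+w\in K$ whenever $t\in[0,T]$ and $|A^{1+2\sigma}w|_2\le\rho$;*

(ii) *under the constraint $y(t)\in K$, the optimal control belongs to $H^1(I,L^2(\Omega))$ for no nonempty open interval $I\subset(0,T)$.*

*Proof.* The system will be a direct sum of four-dimensional blocks. In each block the control oscillates at a frequency that the constraint does not see. The symbol $\asymp$ means that the ratio lies between two positive constants independent of the block.

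a) *The blocks.* Let $\kappa:=8^j$ with $j\ge j_0$, where $j_0$ is large, and let $\varepsilon:=\kappa^{-\sigma}$. We omit the index $j$ when we can. By Weyl's law, we can choose eigenvalues $\lambda_1,\dots,\lambda_4$ of $A$ such that $\lambda_i/\kappa\to i$ as $j\to\infty$. Let $e_1,\dots,e_4$ be corresponding normalized eigenfunctions. Different blocks are orthogonal. Define $c_1,\dots,c_4$ by
$$\Gamma(s):=\frac{(s+\varepsilon\kappa)(s^2+\kappa^2)}{\prod_i(s+\lambda_i)}=\sum_i\frac{c_i}{s+\lambda_i}.$$
The $c_i$ are bounded and their sum is $1$. Set
$$b:=\sum_ie_i,\qquad\vartheta:=\sum_ic_ie_i,\qquad\psi:=-\varepsilon\Gamma(0),\qquad g(t):=\sum_ic_ie^{-\lambda_it}\quad(t\in\mathbb R).$$
Let $U$ be the closed span of the $b_j$, and let
$$K:=\{w\in X_2;\ \langle\vartheta_j,w\rangle\le\psi_j\text{ for all }j\ge j_0\}.$$
A control has the form $\sum_j\alpha_j(t)b_j$. In each block, the components of the state solve $\dot y_i+\lambda_iy_i=\alpha$. The control contributes $g*\alpha$ to the output $\langle\vartheta,y\rangle$, where $*$ is the convolution on $[0,\infty)$.

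b) *A positive multiplier.* Let $\eta_0$ be the measure on $[0,\infty)$ with Laplace transform $1/(s\Gamma(s))$, so that $g*\eta_0=1$. With $s=\kappa x$, we can write
$$\frac1{s\Gamma(s)}=\frac{\prod_i(x+\lambda_i/\kappa)}{x(x+\varepsilon)(x^2+1)}=1+\frac{a_1x+a_2}{x(x+\varepsilon)}+\frac{a_3x+a_4}{x^2+1}.$$
The numerator tends to $x^4+10x^3+35x^2+50x+24$, and hence $(a_1,a_2,a_3,a_4)\to(50,24,-40,10)$.

Set $\varrho(\tau):=(1-e^{-\varepsilon\tau})/\varepsilon$. Then $\eta_0=\delta_0+\kappa H(\kappa\tau)d\tau$, where
$$H(\tau)=a_1+(a_2-\varepsilon a_1)\varrho(\tau)+a_3\cos\tau+a_4\sin\tau.$$
Since $50-\sqrt{1700}>8$, we have for large $j_0$
$$8(1+\varrho)\le H\le100(1+\varrho),\qquad|\dot H|\le100.$$
An integration by parts then gives $|(\eta_0*\cos(\kappa\,\cdot))(\tau)|\le C(1+\kappa\tau)$.

Since $\varrho$ is concave and $\varepsilon\kappa\to\infty$, we have $\varrho(\kappa\tau)\ge\tau/(2T\varepsilon)$ on $[0,T]$. So $1+\kappa\tau\le C\varepsilon\kappa(1+\varrho(\kappa\tau))$ there. Consequently, for a small $a_0>0$ independent of $j$, the measure
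$$\eta:=\varepsilon\eta_0+a_0\,\eta_0*\cos(\kappa\,\cdot)$$
is positive on $[0,T]$. It consists of an atom at $0$ and a density $\asymp\varepsilon\kappa(1+\varrho(\kappa\tau))$.

Let $\nu$ be the image of $\eta|_{[0,T]}$ under $\tau\mapsto T-\tau$. Its density is $\asymp\kappa$ on $[0,T/2]$. Moreover,
$$\alpha^0(t):=-\int_{[t,T]}g(s-t)\,d\nu(s)=-(g*\eta)(T-t)=-\varepsilon-\frac{a_0}\kappa\sin\kappa(T-t).$$
Let $y_i^0$ be the periodic solution of $\dot y_i+\lambda_iy_i=\alpha^0$. Since $\Gamma$ vanishes at $\pm\sqrt{-1}\,\kappa$, the output $\sum_ic_iy_i^0$ is identically equal to $\psi$.

c) *The solution.* To make the initial state strictly feasible, we remove the multiplier before the time $t_0:=\varepsilon/\kappa$. For $t\le t_0$, set
$$\alpha^1(t):=\int_t^{t_0}g(s-t)\,d\nu(s),\qquad y_i^1(t):=-\int_t^{t_0}e^{-\lambda_i(t-s)}\alpha^1(s)\,ds,$$
and extend both functions by zero for $t>t_0$. Then $\bar\alpha:=\alpha^0+\alpha^1$ and $\bar y_i:=y_i^0+y_i^1$ satisfy the state equation.

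Since $\kappa t_0\to0$, we have $\frac12\le g\le2$ on $[-t_0,t_0]$. So $\alpha^1(t)\asymp\kappa(t_0-t)$ for $t<t_0$, and
$$\psi-\sum_ic_i\bar y_i(t)\asymp\kappa(t_0-t)^2\ \text{ on }[0,t_0),\qquad\sum_ic_i\bar y_i(t)=\psi\ \text{ on }[t_0,T]. \tag{5.2}$$
We also have $|\bar\alpha|\le C\varepsilon$ and $|\bar y_i|\le C\varepsilon/\kappa$. Since $\sum_j\varepsilon_j^2<\infty$, summing over the blocks defines a feasible pair $(\bar u,\bar y)\in\mathcal U\times W_2$, with $y_0:=\bar y(0)\in X_2$.

Let $\alpha$ be the coefficient, in a given block, of another feasible control. By (5.2), $g*(\alpha-\bar\alpha)\le0$ on $[t_0,T]$. Integrating against $\nu$ over $[t_0,T]$ and using Fubini's theorem, we get $\int_0^T\bar\alpha(\alpha-\bar\alpha)dt\ge0$. Summing over the blocks gives (5.1), so $\bar u$ is the optimal control.

On $[t_0,T]$, the derivative of $\bar\alpha$ is $a_0\cos\kappa(T-t)$. For any interval $I$ with closure in $(0,T)$, the integral of its square over $I$ tends to $a_0^2\operatorname{meas}(I)/2$ as $j\to\infty$. The sum over the blocks diverges, which proves (ii).

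d) *The Slater point.* Let $\phi(t):=\min(1,2t/t_0)$, and set
$$\hat\alpha:=\bar\alpha-\frac{\varepsilon^2}\kappa\,\eta_0*\dot\phi.$$
Since $|\eta_0*\dot\phi|\le C\kappa/\varepsilon$, we have $|\hat\alpha|\le C\varepsilon$. So these coefficients define a control $\hat u\in\mathcal U$.

Since $g*\eta_0*\dot\phi=\phi$, this control lowers the output by $\varepsilon^2\phi/\kappa$. Using (5.2) on $[0,t_0/2]$, and $\phi=1$ on $[t_0/2,T]$, we obtain for some $c>0$ independent of $j$
$$\langle\vartheta,\hat y(t)\rangle\le\psi-c\,\varepsilon^2/\kappa=\psi-c\,\kappa^{-1-2\sigma}\quad\text{on }[0,T].$$
Finally, $|\langle\vartheta,w\rangle|\le C\kappa^{-1-2\sigma}|A^{1+2\sigma}w|_2$, and (i) follows. $\square$
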